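# Global Maximizers of the Profile-Pseudo Likelihood: Collapse onto One Node and a Sharp Resolution Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile-pseudo likelihood of Wang et al. (2023) fits a stochastic block model by integrating out the row labels of the adjacency matrix and maximizing over the column labels. Its algorithm is guaranteed to ascend, but the maximizer toward which it climbs has not been studied. In this article, we identify that maximizer exactly for two-class fits to networks with edge density between 0.4 and 0.6. When the signal is weak, one mixture component collapses onto a single row, and the maximizing partition is exactly the neighborhood of one node. This persists beyond the Kesten–Stigum threshold, where spectral methods already detect the communities. For a community of size of order $\sqrt n$, we obtain a sharp threshold between exact recovery and collapse; for a clique in $G(n,1/2)$, the threshold is $\sqrt n$. We further show that sparse networks also have a resolution limit, and that in dense networks an entropy penalty lowers it to nearly $\log n$ while preserving the ascent property.

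## 1 Introduction

Likelihood methods for the stochastic block model (SBM; Holland et al., 1983) raise two separate questions: whether the maximizer of a criterion is a good estimate of the communities, and whether an algorithm can produce a good estimate. For the ordinary profile likelihood and its biclustering analogue, the maximizer is consistent when the signal diverges (Bickel and Chen, 2009; Zhao et al., 2012; Flynn and Perry, 2020). For pseudo likelihood and variational algorithms, there is now a precise theory of iterations started from informative labels (Amini et al., 2013; Zhou and Amini, 2020; Liu et al., 2026).

Wang et al. (2023) introduced a criterion that gives the rows and columns of the adjacency matrix separate labels. The row labels are latent and the column labels are parameters. They proved that their algorithm never decreases this profile-pseudo likelihood, and that one iteration is strongly consistent under a sufficiently strong signal. They also advised trying several random starts to escape local solutions. The construction has since been carried over to signed networks (Chen et al., 2026). Both the ascent guarantee and the advice presume that a larger value of the criterion indicates a better partition. This leads us to ask: *which partition maximizes the profile-pseudo likelihood?*

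At bounded signal strength, one would not expect an explicit answer. For the analogous minimum bisection problem, the optimum on a random graph is governed by a spin glass ground state (Dembo et al., 2017), and the statistical physics prediction for maximum likelihood is that it becomes informative at the Kesten–Stigum threshold (Javanmard et al., 2016).

We find that decoupling the labels changes this picture. The column labels can copy one row of the adjacency matrix, and a mixture component of weight $1/n$ can then fit that row perfectly. We show that, for densities between 0.4 and 0.6 and a weak signal, this solution beats every other partition. It continues to do so on an explicit interval above the Kesten–Stigum threshold. Since its value is explicit, we also obtain a necessary and sufficient condition, apart from the boundary case, for the maximizer to be strongly consistent for a community of size of order $\sqrt n$. To our knowledge, these are the first results on the global maximizer of this criterion.

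Our work is related to the degeneracy of normal mixtures, in which a component shrinks onto one observation (Kiefer and Wolfowitz, 1956; Day, 1969). There the likelihood is unbounded and the degenerate solution always wins. Here the likelihood is bounded, and the degenerate solution must compete with exponentially many partitions whose gains have the same order. The threshold for small communities is a counterpart of the resolution limit of modularity (Fortunato and Barthélemy, 2007), with a different cause.

To settle the competition, we prove a version of the inequality of Chevet (1978) and Gordon (1985) for symmetric Gaussian matrices. The direct reduction to independent entries loses a factor $\sqrt2$, which is too much for our purpose. The obstacle is a skew-symmetric overlap. Removing such overlaps by the identities of Ghirlanda and Guerra (1998) is an idea of Panchenko (2018), which Bosch (2026) used to obtain a Gordon inequality for matrix variables and independent entries. We give a short argument that uses four moments and does not need ultrametricity.

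Section 2 defines the criterion and the collapsed solution. Section 3 states the threshold results. Section 4 treats general densities and a penalized criterion, and Section 5 discusses what remains open. All proofs are in the supplementary materials.

## 2 Profile-Pseudo Likelihood

Let $A$ be a symmetric $n\times n$ matrix whose entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $M_{ij}$. The diagonal is random, as in the undirected model analyzed by Wang et al. (2023), and we take $n$ even. Denote the $i$th row by $a_i$ and the neighborhood of node $i$ by $N(i)=\{j:A_{ij}=1\}$.

We fit two classes. A column labeling $e\in\{1,2\}^n$ is identified with $C=C_1=\{j:e_j=1\}$, whose complement is $C_2$. A set and its complement count as the same partition. With $b(x;P)=P^x(1-P)^{1-x}$, the log pseudo likelihood is
$$
\ell(\Omega,C)=\sum_{i=1}^n\log\{\pi_1f_1(a_i)+\pi_2f_2(a_i)\},\qquad f_k(a_i)=\prod_{j=1}^n b(A_{ij};P_{ke_j}).\tag{1}
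$$
Here $\Omega$ consists of the weights $(\pi_1,\pi_2)$ and a matrix $P\in[0,1]^{2\times2}$. No further constraint is imposed, since the M-step of Wang et al. (2023) imposes none. For a background density $p$, let $\ell_0=\sum_{i,j}\log b(A_{ij};p)$ and define the *gain*
$$
G(C)=\max_\Omega\ell(\Omega,C)-\ell_0 .
$$
A *maximizer* is a partition that maximizes $G$. This notion does not depend on $p$.

We write $h$ for the binary entropy and $d(x\|p)$ for the Bernoulli Kullback–Leibler divergence, both with natural logarithms, and set $H(C)=nh(|C|/n)$. An unsubscripted $\pi$ is the usual constant.

Two standard facts about (1) will be used. For $\tau\in[0,1]^n$ with average $\bar\tau$, put $\tau_{i1}=\tau_i$, $\tau_{i2}=1-\tau_i$, and
$$
N_{kl}=|C_l|\sum_i\tau_{ik},\qquad \widehat P_{kl}=N_{kl}^{-1}\sum_i\sum_{j\in C_l}\tau_{ik}A_{ij}.
$$
First, the variational form of the EM algorithm gives $G(C)=\max_\tau\{\Lambda(\tau,C)-I(\tau)\}$, where
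$$
\Lambda(\tau,C)=\sum_{k,l}N_{kl}\,d(\widehat P_{kl}\|p),\qquad I(\tau)=nh(\bar\tau)-\sum_ih(\tau_i)\ge0.\tag{2}
$$
If $\Omega$ maximizes $\ell(\cdot,C)$, its posterior row probabilities attain this maximum, and $P_{kl}=\widehat P_{kl}$ whenever $N_{kl}>0$. The function $\Lambda$ is convex in $\tau$, since the perspective of a convex function is convex.

Second, let $\tau$ be the posterior at $(\Omega,C)$, and let $s_j(l)=\sum_{i,k}\tau_{ik}\log b(A_{ij};P_{kl})$ be the score used in the label update. Jensen's inequality gives
$$
\ell(\Omega,C')-\ell(\Omega,C)\ge\sum_j\{s_j(e'_j)-s_j(e_j)\},\tag{3}
$$
which is the source of the ascent property.

Now take $C=N(i)$, and let $\tau$ be the indicator of node $i$. The first component has probabilities $(1,0)$ and reproduces $a_i$ exactly, so
$$
G(N(i))\ge-\sum_j\log b(A_{ij};p)-nh(1/n).\tag{4}
$$
If node $i$ has degree $np+o(n)$, the right side is $nh(p)+o(n)$. We call this the *collapsed solution*. The ordinary SBM likelihood has no such solution, because there a class containing one row also contains only one column.

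## 3 Threshold Results

We first consider two balanced communities, and then one small community. "With high probability" means with probability tending to one.

**(A)** $M_{ij}=p+\lambda\sqrt{p(1-p)/n}\;c_ic_j$, where $c\in\{-1,1\}^n$ has zero sum and $\lambda\ge0$ is fixed.

The case $\lambda=0$ is an Erdős–Rényi graph. The Kesten–Stigum threshold is $\lambda=1$: the communities can be estimated better than by guessing when $\lambda>1$, and not when $\lambda<1$ (Deshpande et al., 2017; Banerjee, 2018).

**Theorem 1.** *Assume (A) with fixed $p\in[0.4,0.6]$ and $\lambda^2\le\sqrt{\pi/2}\approx1.253$. Then $\max_CG(C)/n\to h(p)$ in probability. With high probability, every maximizer equals $N(i)$ for some node $i$.*

The proof is in Section A5. The conclusion is exact, so the search over $2^n$ labelings reduces to $n$ candidates. These candidates say almost nothing about the communities. Define the overlap $\operatorname{ov}(C)=n^{-1}|\sum_{j\in C}c_j-\sum_{j\notin C}c_j|$.

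**Corollary 1.** *Under the conditions of Theorem 1, with high probability every maximizer has overlap $O(\sqrt{\log n/n})$. Moreover, for any fixed $\eta>0$, with high probability*
$$
\min_iG(N(i))>\max\{G(C):\operatorname{ov}(C)\ge\eta\}.
$$

For $1<\lambda^2\le\sqrt{\pi/2}$, an informative partition is available from the leading eigenvector of the centered adjacency matrix. Yet the criterion ranks every informative partition, including the true one, below all $n$ neighborhoods. This does not conflict with the consistency theorems of Wang et al. (2023), which require a diverging signal. Some upper bound on $\lambda$ is needed, as the maximizer has squared correlation at least $1-18/\lambda^2$ with $c$ (Section A7).

Next, we consider a small community.

**(B)** For a set $S$ of $m$ nodes, $M_{ij}=p_1$ if $i,j\in S$, and $M_{ij}=p$ otherwise, where $p<p_1\le1$.

**Theorem 2.** *Assume (B) with fixed $p\in[0.4,0.6]$, fixed $p_1$, and $m/\sqrt n\to\gamma\in(0,\infty)$. The following hold with high probability.*

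*(i) If $\gamma^2d(p_1\|p)>h(p)$, then $S$ is the unique maximizer.*

*(ii) If $\gamma^2d(p_1\|p)<h(p)$, then every maximizer equals $N(i)$ for some node $i$.*

The proof is in Sections A5 and A6. There is no intermediate phase of partial recovery: the maximizer jumps from a set of about $pn$ nodes to exactly $S$. For a clique in $G(n,1/2)$, both $d(p_1\|p)$ and $h(p)$ equal $\log2$, so the threshold is $m=\sqrt n$. In comparison, exhaustive search finds cliques of size $(2+\epsilon)\log_2n$, and polynomial-time algorithms find cliques of size $\epsilon\sqrt n$, for every fixed $\epsilon>0$ (Alon et al., 1998).

## 4 Extensions

We consider two extensions. The first shows that a resolution limit is present in sparse networks as well.

**Theorem 3.** *Assume (B), where $p\le1/2$ and $p_1$ may depend on $n$. Suppose that $np\to\infty$, $p_1=O(p)$, $m=o(n)$, and $\limsup m^2d(p_1\|p)/n<1/\pi$. Then there is $\epsilon>0$ such that, with high probability, both classes of every maximizer contain at least $\epsilon n$ nodes.*

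In particular, the misclassified nodes outnumber $S$ by a diverging factor. For example, let $p\to0$, $p_1=2p$, and let $m$ be a small multiple of $\sqrt{n/p}$. Each member of $S$ has order $\sqrt{np}$ excess edges, and $S$ can be recovered with $o(m)$ errors (Hajek et al., 2017). The maximizer misses it.

The second extension is a remedy. The criterion charges for the row labels through the mixture weights, but it charges nothing for the column labels. Add to (1) the term $\xi\sum_j\log\omega_{e_j}$, where $\omega$ is a probability vector. Maximizing over $\omega$ gives the criterion $G(C)-\xi H(C)$. The algorithm changes only by setting $\omega_l=|C_l|/n$ and adding $\xi\log\omega_l$ to $s_j(l)$. By (3), it retains the ascent property.

**Theorem 4.** *Assume (B) with any fixed $0<p<p_1\le1$, and suppose that $m/\log n\to\infty$ and $m=O(\sqrt n)$. For any fixed $\xi>2$, with high probability $S$ is the unique maximizer of $G(C)-\xi H(C)$.*

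The condition on $m$ is within an arbitrarily slowly growing factor of the information limit, which has order $\log n$ (Hajek et al., 2017). The theorem concerns the criterion. We do not expect any fast algorithm to reach its maximizer when $m=o(\sqrt n)$.

## 5 Discussion

We have identified the global maximizer of the profile-pseudo likelihood in a regime where it is not the intended estimator. The ascent property remains a useful guarantee of stability, but at bounded signal strength a higher value need not mean a better partition. This matters when the criterion is used to compare initializations.

Several limitations should be noted. The interval $[0.4,0.6]$ and the bound $\sqrt{\pi/2}$ come from our estimate of the non-collapsed solutions, and we do not claim that they are optimal. For small $p$ the collapsed solution loses to a split by degree, and the sharp constant in Theorem 3 is open. The results are asymptotic, are restricted to two classes, and do not say that a spectrally initialized run will collapse. Finally, requiring $P$ to be symmetric or bounded away from 0 and 1 excludes the exact collapsed solution and gives a different estimator.

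# Supplementary Materials

We divide the candidates into three groups: those with a small column class (Lemma 1), those with all classes large (Lemma 3), and those with large column classes and a small row class (Lemma 4). Throughout, $\kappa=\sqrt{2/\pi}$ and $\ell^*=\sum_{i,j}\log b(A_{ij};M_{ij})$.

## A1 A Uniform Upper Bound

Define
$$
\rho_i(\Omega,C)=\min\Big\{1,\ \sum_k\sqrt{\pi_k}\exp\Big(-\frac12\sum_j(P_{ke_j}-M_{ij})^2\Big)\Big\}.
$$

**Lemma 1.** *For any mean matrix $M$, the following holds with high probability. For every $\Omega$ there is an $\Omega'$, within $n^{-2}$ of it in each coordinate, such that for all $C$ and $\theta\in[0,1]$,*
$$
\ell(\Omega,C)\le\ell^*+2\theta\sum_i\log\rho_i(\Omega',C)+2(1+\theta)H(C)+60\log n.
$$

*Proof.* Each independent entry of $A$ occurs in at most two rows. The inequality of Finner (1992) therefore states that $\mathbb E\prod_ig_i(a_i)\le\prod_i\{\mathbb Eg_i(a_i)^2\}^{1/2}$ for nonnegative functions $g_i$.

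Fix $(\Omega,C)$. Let $f=\pi_1f_1+\pi_2f_2$, and let $f_i^*$ be the true law of $a_i$. Taking $g_i=(f/f_i^*)^{1/2}$ gives $\mathbb Ee^{(\ell-\ell^*)/2}\le1$. Taking $g_i=(f/f_i^*)^{1/4}$ gives $\mathbb Ee^{(\ell-\ell^*)/4}\le\prod_i\rho_i^{1/2}$. Here we used that the Hellinger affinity of Bernoulli laws with means $x$ and $y$ is at most $\sqrt{1-(x-y)^2}\le e^{-(x-y)^2/2}$.

Apply Markov's inequality to both bounds at level $\exp\{H(C)+13\log n\}$. Since $\sum_Ce^{-H(C)}\le n+1$, a union bound covers all $C$ and the $(n^2+1)^5$ parameters whose coordinates are multiples of $n^{-2}$.

For any $x\in[0,1]$ there is such a multiple $x'$ with $x'\ge(1-n^{-2})x$ and $1-x'\ge(1-n^{-2})(1-x)$. Rounding each coordinate in this way gives $\ell(\Omega,C)\le\ell(\Omega',C)+2$. This proves the cases $\theta=0$ and $\theta=1$. The other cases are convex combinations of these. ∎

## A2 A Comparison Inequality for Symmetric Gaussian Matrices

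Let $W$ be symmetric, with independent centered normal entries of variance 1 above the diagonal and variance 2 on it.

**Lemma 2.** *Let $\Sigma$ be a set of at most $e^{Ln}$ pairs $(u,v)\in\mathbb R^n\times\mathbb R^n$, all satisfying $|u|=q\le1$, $|v|=1$ and $u\cdot v=\varrho$. Let $(g_i,g_i')$ be i.i.d. centered normal pairs with variances $1,q^2$ and covariance $\varrho$. For any function $\phi$ on $\Sigma$,*
$$
\mathbb E\max_\Sigma\{u^\top Wv+\phi\}\le\mathbb E\max_\Sigma\{g\cdot u+g'\cdot v+\phi\}+o(\sqrt n),
$$
*where the error depends only on $n$ and $L$.*

*Proof.* Write $X=u^\top Wv$ and $X'=g\cdot u+g'\cdot v$, taken independent. For $\sigma^1=(u^1,v^1)$ and $\sigma^2=(u^2,v^2)$ in $\Sigma$, direct calculation gives
$$
\mathbb EX(\sigma^1)X(\sigma^2)-\mathbb EX'(\sigma^1)X'(\sigma^2)=\Delta_{12}-q^2-\varrho^2,
$$
where
$$
\Delta_{12}=(q^2-u^1\cdot u^2)(1-v^1\cdot v^2)+(u^1\cdot v^2-\varrho)(v^1\cdot u^2-\varrho).
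$$
The first product is nonnegative. Hence $\Delta_{11}=0$ and $\Delta_{12}\ge-D_{12}^2/4$, where $D_{12}=u^1\cdot v^2-v^1\cdot u^2$.

*Interpolation.* Let $\Phi_1,\ldots,\Phi_6$ be the vectors $u$, $v$, $u\otimes u$, $v\otimes v$, $u\otimes v$, $v\otimes u$ in $\mathbb R^n\oplus\mathbb R^{n\times n}$. Put $R^{bc}_{12}=\Phi_b(\sigma^1)\cdot\Phi_c(\sigma^2)$. Each $R_{11}^{bc}$ is constant on $\Sigma$, and both $D_{12}$ and $D_{12}^2$ are linear combinations of the $R_{12}^{bc}$.

Let $\zeta_1,\ldots,\zeta_6$ be independent standard Gaussian vectors in that space, and put $\xi_{ab}=\zeta_a\cdot\Phi_b$. Let $x$ be uniform among $6\times6$ matrices with $|x_{ab}-1\{a=b\}|\le1/12$, so that $\|x^{-1}\|\le2$. For fixed $\beta>0$, define
$$
\psi_t=\log\sum_\Sigma\exp\Big\{\beta\sqrt n\big(\sqrt t\,X+\sqrt{1-t}\,X'+\phi\big)+n^{1/3}\sum_{a,b}x_{ab}\xi_{ab}\Big\}.
$$
Let $\langle\cdot\rangle$ average over independent draws $\sigma^1,\sigma^2,\ldots$ from the associated Gibbs measure, and let $\mathbb E$ act on the Gaussian variables only. By Jensen's inequality, the last term in the exponent changes $\mathbb E\psi_t$ by $O(n^{2/3})$. Gaussian integration by parts gives
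$$
\frac{d}{dt}\mathbb E\psi_t=-\frac{\beta^2n}2\,\mathbb E\langle\Delta_{12}\rangle\le\frac{\beta^2n}8\,\mathbb E\langle D_{12}^2\rangle.\tag{S1}
$$
We show that $\mathbb E\langle D_{12}^2\rangle\to0$ on average over $x$, uniformly in $t$.

*Concentration.* We follow Panchenko (2013, Section 3.2). As a function of $x_{ab}$, $\psi_t$ is convex, with first derivative $n^{1/3}\langle\xi_{ab}\rangle$ and second derivative $n^{2/3}\langle(\xi_{ab}-\langle\xi_{ab}\rangle)^2\rangle$. Integration by parts shows that the expected first derivative is $O(n^{2/3})$. Thus $\mathbb E\langle(\xi_{ab}-\langle\xi_{ab}\rangle)^2\rangle$ is $O(1)$ on average over $x_{ab}$.

Gaussian concentration gives $\mathbb E|\psi_t-\mathbb E\psi_t|=O(\sqrt n)$. Bounding the derivative of a convex function by difference quotients with step $\delta$ then gives
$$
n^{1/3}\,\mathbb E|\langle\xi_{ab}\rangle-\mathbb E\langle\xi_{ab}\rangle|=O(n^{2/3}\delta+\sqrt n/\delta)
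$$
on average over $x_{ab}$. With $\delta=n^{-1/12}$, we obtain $\mathbb E\langle|\xi_{ab}-\mathbb E\langle\xi_{ab}\rangle|\rangle=O(n^{1/4})$ on average.

For bounded $f=f(\sigma^1,\sigma^2)$, another integration by parts yields
$$
\mathbb E\langle f\xi_{ab}(\sigma^1)\rangle-\mathbb E\langle f\rangle\mathbb E\langle\xi_{ab}\rangle=n^{1/3}\sum_cx_{ac}\big\{\mathbb E\langle fR^{bc}_{12}\rangle-2\mathbb E\langle fR^{bc}_{13}\rangle+\mathbb E\langle f\rangle\mathbb E\langle R^{bc}_{12}\rangle\big\}.
$$
The left side is $o(n^{1/3})$. Inverting $x$, we conclude that for $R=D$ and $R=D^2$,
$$
2\mathbb E\langle fR_{13}\rangle=\mathbb E\langle fR_{12}\rangle+\mathbb E\langle f\rangle\mathbb E\langle R_{12}\rangle+o(1).
$$
Here and below, the errors tend to zero in $L^1$ over $x$.

*Four moments.* Let $m_j=\mathbb E\langle D_{12}^j\rangle$. Since $D_{21}=-D_{12}$, the odd moments vanish. Up to $o(1)$, we have
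$$
\mathbb E\langle D_{12}D_{13}\rangle=\frac{m_2}2,\qquad\mathbb E\langle D_{12}^3D_{13}\rangle=\frac{m_4}2,\qquad\mathbb E\langle D_{12}^2D_{13}^2\rangle=\frac{m_4+m_2^2}2.
$$
The first identity implies
$$
\mathbb E\langle(D_{12}+D_{23}+D_{31})^2\rangle=3m_2-6\mathbb E\langle D_{12}D_{13}\rangle=o(1).
$$
Since $|D|\le2$, we may replace $D_{23}$ by $D_{13}-D_{12}$ in its fourth moment. This gives
$$
m_4=2m_4-4m_4+3(m_4+m_2^2)+o(1),
$$
so $m_2=o(1)$.

Now integrate (S1). Each endpoint of $\mathbb E\psi_t/(\beta\sqrt n)$ is within $L\sqrt n/\beta+o(\sqrt n)$ of the corresponding expected maximum. Letting $\beta\to\infty$ after $n\to\infty$ completes the proof. ∎

## A3 Large Row and Column Classes

In Sections A3–A5, the conditions of Theorem 1 or Theorem 2 are in force. Put
$$
Y_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}},\qquad\iota=\frac{\mathbf 1}{\sqrt n},\qquad Z=Y\iota.
$$
With high probability,
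$$
\begin{gathered}
\|Y\|=O(\sqrt n),\qquad\iota^\top Y\iota=O(\log n),\qquad\max_{i,i'}\big|n^{-1}(Y^2)_{ii'}-1\{i=i'\}\big|=o(1),\\
\sum_{j\in J}|Z_j|=O\big(|J|\sqrt{\log(3n/|J|)}\big)\quad\text{uniformly over nonempty }J.
\end{gathered}\tag{S2}
$$
The first bound is the standard norm bound for a matrix with bounded independent entries, since $\|\mathbb EY\|=O(\sqrt n)$. The others follow from Hoeffding's inequality, with a union bound over sets and signs for the last one.

Call $C$ *$\epsilon$-balanced* if $\epsilon\le|C|/n\le1-\epsilon$. For such $C$, let $v$ be its indicator vector, centered and scaled so that $|v|=1$. Its coordinates are at most $(\epsilon n)^{-1/2}$ in absolute value.

Let $U(x)=\varphi(\Phi^{-1}(x))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Then $U''=-1/U$. If $g$ is standard normal and $\chi\in[0,1]$ is any random variable with mean $x$, then
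$$
\mathbb E\chi g\le U(x)\le(2\pi)^{-1/2}\{4x(1-x)\}^{\pi/4}.\tag{S3}
$$
The first inequality follows from $\chi g\le(g-t)_++t\chi$ with $t=\Phi^{-1}(1-x)$. The second rewrites the inequality $\{2\Phi(t)-1\}^2\le1-e^{-2t^2/\pi}$ of Pólya (1949).

Define $\Psi$ by $\Psi(4x(1-x))=h(x)$. It is concave, because $\Psi(w)=\log2-\sum_{j\ge1}(1-w)^j/\{2j(2j-1)\}$.

**Lemma 3.** *Fix $\epsilon,\epsilon'>0$. With high probability, $\Lambda(\tau,C)-I(\tau)\le0.6725\,n$ for every $\epsilon$-balanced $C$ and every $\tau$ with $\epsilon'\le\bar\tau\le1-\epsilon'$.*

*Proof.* **Step 1: reduction to a bilinear form.** Put
$$
u=\frac{\tau-\bar\tau\mathbf 1}{\sqrt{n\bar\tau(1-\bar\tau)}},\qquad V=\frac1{\sqrt n}\,(u^\top Yv,\ u^\top Y\iota,\ v^\top Y\iota).
$$
By (S2), $\widehat P_{kl}=p+O(n^{-1/2})$. The vectors $\tau_{\cdot k}/(\sum_i\tau_{ik})^{1/2}$, $k=1,2$, are obtained from $(\iota,u)$ by a $2\times2$ orthogonal matrix. The normalized column indicators are obtained likewise from $(\iota,v)$. A Taylor expansion of $d$ therefore gives, uniformly,
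$$
\Lambda(\tau,C)/n=|V|^2/2+o(1).
$$

Under (B), resampling the entries in $S\times S$ with mean $p$ changes $V$ by $O(m^2n^{-3/2})=o(1)$. It thus suffices to treat (A).

Round $\tau$ to multiples of $1/L$. By (S2), this changes $|V|^2$ and $I/n$ by amounts that vanish as $L\to\infty$. Group the pairs $(\tau,C)$ by the empirical distribution of $(\tau_i,e_i,c_i)$. There are polynomially many groups. Within a group, the following are constant:
$$
I(\tau),\quad u\cdot v,\quad q=|u|,\quad w=4\bar\tau(1-\bar\tau),\quad\mu=\frac{u\cdot c}{\sqrt n},\quad\nu=\frac{v\cdot c}{\sqrt n}.
$$

Fix a group and a unit vector $\omega\in\mathbb R^3$. Each entry of $A$ changes $\max\omega\cdot V$ by $O(n^{-3/2})$. McDiarmid's inequality shows that a deviation of any fixed size from the mean has exponentially small probability. Using a finite net of directions, it suffices to bound $\mathbb E\max\omega\cdot V$.

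**Step 2: Gaussian comparison.** We may replace $Y-\mathbb EY$ by $W$ at cost $o(1)$, by the Lindeberg method (Chatterjee, 2006). Indeed, the smoothed maximum $(\beta n)^{-1}\log\sum e^{\beta n\,\omega\cdot V}$ has second and third derivatives $O(n^{-2})$ and $O(n^{-5/2})$ in each entry. The off-diagonal variances are $1+O(n^{-1/2})$. The total replacement error is therefore $O(n^{-1/2})$, and the smoothing error is $O(1/\beta)$.

The vectors $u$ and $v$ are orthogonal to $\iota$. On that orthogonal complement, $W\iota$ acts as a standard Gaussian vector $g''$ independent of the restriction of $W$. Conditioning on $g''$ and applying Lemma 2, we obtain
$$
\begin{aligned}
\mathbb E\max\omega\cdot V\le{}&n^{-1/2}\,\mathbb E\max u\cdot(\omega_1g+\omega_2g'')\\
&+n^{-1/2}\,\mathbb E\max v\cdot(\omega_1g'+\omega_3g'')+\lambda|\omega_1\mu\nu|+o(1).
\end{aligned}\tag{S4}
$$

**Step 3: Gaussian widths.** Let $s=w^{\pi/4-1/2}$ and $\kappa_u=\min(q,\kappa s)$. We claim that
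$$
n^{-1/2}\,\mathbb E\max u\cdot g\le\kappa_u-\frac{\mu^2}{2\kappa_u},\qquad n^{-1/2}\,\mathbb E\max v\cdot g\le\kappa-\frac{\nu^2}{2\kappa}.\tag{S5}
$$
If $q=0$, then $u=0$ and the first bound is read as zero. Otherwise, projecting out $c$ bounds the first width by $\sqrt{q^2-\mu^2}\le q-\mu^2/(2q)$.

Next let $\varsigma=\sqrt{\bar\tau(1-\bar\tau)}$. The averages of $\tau$ on the two communities are $\bar\tau\pm\mu\varsigma$. By (S3), the width is at most $f(\mu\varsigma)/\varsigma$, where $f(y)=\{U(\bar\tau+y)+U(\bar\tau-y)\}/2$. We have $f'(0)=0$ and $f''\le-1/f\le-1/U(\bar\tau)$. The width is therefore at most $k-\mu^2/(2k)$, where $k=U(\bar\tau)/\varsigma\le\kappa s$. This expression increases with $k$, which proves the first bound. The same argument for the indicator of $C$ proves the second.

Put $y=\omega_1^2+\omega_2^2$. The two Gaussian vectors in (S4) have coordinate standard deviations $\sqrt y\ge|\omega_1|$ and $(q^2\omega_1^2+\omega_3^2)^{1/2}\ge q|\omega_1|$. Since $\kappa_u\le q$ and $\lambda^2\le1/\kappa$,
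$$
\frac{\mu^2}{2\kappa_u}+\frac{q\nu^2}{2\kappa}\ge\frac{|\mu\nu|}{\sqrt\kappa}\ge\lambda|\mu\nu|.
$$
Thus the negative terms in (S5) absorb the signal term in (S4), and
$$
\mathbb E\max\omega\cdot V\le\kappa\big(s\sqrt y+\sqrt{1-y+q^2y}\big)+o(1).
$$
By the Cauchy–Schwarz inequality, up to an arbitrarily small error,
$$
\frac{|V|^2}2\le\max_{0\le y\le1}\ \frac1\pi\Big(s+\frac9{10}\Big)\Big\{sy+\frac{10}9(1-y+q^2y)\Big\}.
$$

**Step 4: a scalar inequality.** The last expression is linear in $y$. At $y=0$ it is at most $19/(9\pi)<0.672$. At $y=1$, substitute $q^2=1-(nw)^{-1}\sum_i4\tau_i(1-\tau_i)$ and subtract $I(\tau)/n$. The result is at most
$$
F(w)=a(w)-\Psi(w)+\Psi^\circ(B(w)),
$$
where
$$
a(w)=\frac1\pi\Big(s+\frac9{10}\Big)\Big(s+\frac{10}9\Big),\quad B(w)=\frac{10s+9}{9\pi w},\quad\Psi^\circ(B)=\max_{0\le z\le1}\{\Psi(z)-Bz\}.
$$
The functions $a$ and $\Psi$ are concave, $B$ is convex, and $\Psi^\circ$ is convex and nonincreasing. On any interval, replacing $a$ and $B$ by their tangents at the right endpoint therefore gives a convex majorant of $F$. It suffices to evaluate this majorant at the two endpoints. The table gives upper bounds on these values.

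| Interval for $w$ | Left endpoint | Right endpoint |
|---|---|---|
| $[0,\ 0.1536]$ | 0.634 | 0.635 |
| $[0.1536,\ 0.2944]$ | 0.656 | 0.651 |
| $[0.2944,\ 0.51]$ | 0.671 | 0.650 |
| $[0.51,\ 0.75]$ | 0.666 | 0.653 |
| $[0.75,\ 1]$ | 0.668 | 0.668 |

The breakpoints correspond to $\bar\tau=0,\ 0.04,\ 0.08,\ 0.15,\ 0.25,\ 0.5$. For example, $F(1)\approx1.2768-0.6931+0.0834$. Hence $F<0.672$. Choosing the approximation errors to total less than $0.0005$ proves the lemma. ∎

## A4 A Small Row Class

For a nonempty set $T$ of $r$ rows, put
$$
X=\frac{Y\mathbf 1_T}{\sqrt r},\qquad\alpha=\frac{v\cdot X}{\sqrt n},\qquad\beta=\frac{v\cdot Z}{\sqrt n}.
$$
The next lemma says that a binary labeling can fit one row much better than an average of several rows. It is in the spirit of Friedgut et al. (2002), but we need explicit constants.

**Lemma 4.** *Fix $\epsilon>0$. There is $\epsilon'>0$ such that, with high probability, the following hold uniformly over $\epsilon$-balanced $C$.*

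*(i) If $|T|\le2\epsilon'n$ and $|T|\ne1$, then $\Lambda(\mathbf 1_T,C)\le0.672\,n$.*

*(ii) If $|T|=1$, then $\beta^2\le\kappa^2(1-\alpha^2)+o(1)$ and $\Lambda(\mathbf 1_T,C)\le n\{h(p)-(1-\alpha^2)/3+o(1)\}$.*

*Proof.* **Step 1: a population bound.** Let $B$ be a standardized Binomial$(r,p)$ variable, and let $g$ be an independent standard normal variable. Let $\chi$ be the standardized indicator of any event $E$ of probability $x\in(0,1)$. We claim that $(\alpha,\beta)=(\mathbb E\chi B,\mathbb E\chi g)$ belongs to the convex set
$$
\mathcal K_r=\big\{(\alpha,\beta):\ \alpha^2\le a_r,\ |\beta|\le\kappa(1-\alpha^2)^{\pi/4}\big\},
$$
where $a_1=1$ and $a_r=6/7$ for $r\ge2$.

Let $Q=\mathbb P(E\mid B)$. Since $\operatorname{Var}Q\ge x(1-x)\alpha^2$, we have $\mathbb EQ(1-Q)\le x(1-x)(1-\alpha^2)$. Applying (S3) conditionally on $B$, and then Jensen's inequality, proves the bound on $\beta$.

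Now let $r\ge2$. The largest covariance of $\mathbf 1_E$ with $B$ is piecewise linear in $x$, with breakpoints at deterministic threshold events. Since $\sqrt{x(1-x)}$ is concave, it suffices to consider $E=\{\xi_1+\cdots+\xi_r\ge j\}$, where the $\xi_i$ are independent Bernoulli$(p)$ variables and $1\le j\le r$.

Expand $\mathbf 1_E$ in products of the standardized variables $\eta_i=(\xi_i-p)/\sqrt{p(1-p)}$. Let $\mathcal W_k$ be the sum of squared coefficients of degree $k$, so that $\alpha^2=\mathcal W_1/\sum_{k\ge1}\mathcal W_k$. The coefficient of $\eta_1\cdots\eta_k$ equals that of $\eta_1$ multiplied by
$$
\mathbb E(\eta_2\cdots\eta_k\mid\xi_2+\cdots+\xi_r=j-1).
$$
Put $R=r-1$, and let $z$ be the value of $R^{-1/2}\sum_{i\ge2}\eta_i$ on the conditioning event. We have $\eta_i^2=1+\vartheta\eta_i$, where $\vartheta^2=(1-2p)^2/\{p(1-p)\}\le1$. It follows that $\mathcal W_2/\mathcal W_1=z^2/2$ and, for $r\ge3$,
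$$
\frac{\mathcal W_3}{\mathcal W_1}=\frac R{6(R-1)}\Big(z^2-1-\frac{\vartheta z}{\sqrt R}\Big)^2\ge\frac{(z^2-1)^2-\vartheta^2z^2}6.
$$
For $r\ge3$, the two ratios sum to at least $1/6$. For $r=2$, we have $z^2\ge2/3$, so the first ratio alone exceeds $1/6$. This proves $\alpha^2\le6/7$.

**Step 2: transfer to the graph.** Fix $\eta>0$. We show that, for small $\epsilon'$, with high probability the empirical pair $(\alpha,\beta)$ is within $\eta$ of $\mathcal K_r$ for all $1\le|T|\le2\epsilon'n$ and all $\epsilon$-balanced $C$.

First fix $T$. The expected Wasserstein-1 distance from the empirical law of $(X_j,Z_j)$ to the law of $(B,g)$ is $O(\sqrt{\epsilon'})+o(1)$, uniformly in $T$. To see this, make two changes.

- Couple $A$ to a graph with all means $p$, with disagreement probabilities $|M_{ij}-p|$. The mean absolute change in $(X_j,Z_j)$, averaged over $j$, is $O(\sqrt{r/n})+o(1)$ under (A) and $O(m^{3/2}/n)$ under (B).
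- Discard the columns in $T$ and the contribution of the rows in $T$ to $Z_j$. This costs $O(\sqrt{\epsilon'})$.

The remaining $X_j$ are i.i.d. copies of $B$, independent of the remaining degrees. Any two of those degrees share only one entry, so their standardized empirical law converges to the normal law. Bounded second moments make the convergence uniform in $r$.

Carry the indicator of $C$ along an optimal coupling and apply Step 1. For each unit vector $\omega\in\mathbb R^2$, this gives
$$
\mathbb E\max_C\omega\cdot(\alpha,\beta)\le\max_{\mathcal K_r}\omega\cdot(\alpha,\beta)+\epsilon^{-1/2}\{O(\sqrt{\epsilon'})+o(1)\}.
$$
The squared bounded differences of the maximum on the left sum to $O(1/(\epsilon n))$. McDiarmid's inequality thus bounds the probability of an excess $\eta/4$ by $e^{-c_0\epsilon\eta^2n}$, for a constant $c_0>0$. For small $\epsilon'$, a union bound covers the at most $e^{nh(2\epsilon')}$ sets $T$ and a finite net of directions. Convexity of $\mathcal K_r$ proves the claim. For $|T|=1$ the claim holds for every $\eta>0$, so the distance is $o(1)$.

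**Step 3: the gain.** By (S2), $\bar X=(nr)^{-1/2}\sum_{i\in T}Z_i$ is uniformly small when $\epsilon'$ is small. Also, $Y\mathbf 1_{T^c}/\sqrt{n-r}$ is within $O(\sqrt r)$ of $Z$ in Euclidean norm. As in Lemma 3, the rows outside $T$ therefore contribute
$$
n\{\beta^2/2+O(\sqrt{r/n})+o(1)\}
$$
to $\Lambda$. This also settles $T=\emptyset$, since $\beta^2/2\le1/\pi+o(1)$.

The function $d(x\|p)/(x-p)^2$ is convex in $x$, by the integral form of Taylor's remainder. Evaluating it at $x=0$ and $x=1$ shows that, for $p\in[0.4,0.6]$,
$$
d(x\|p)\le c_*\frac{(x-p)^2}{p(1-p)},\qquad c_*=\frac32\log\frac53.
$$
The rows in $T$ thus contribute at most $c_*n(\alpha^2+\bar X^2)$. For $r\ge2$, convexity in $\alpha^2$ gives
$$
\max_{\mathcal K_r}\Big(c_*\alpha^2+\frac{\beta^2}2\Big)\le\max\Big\{\frac1\pi,\ \frac{6c_*}7+\frac{7^{-\pi/2}}\pi\Big\}<0.6718.
$$
Taking $\eta$ and then $\epsilon'$ small proves (i).

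For $T=\{i\}$, the bound on $\beta$ follows from Step 2. Let $x_l$ be the average of row $i$ over $C_l$. That row contributes exactly
$$
-\sum_j\log b(A_{ij};p)-\sum_l|C_l|h(x_l).\tag{S6}
$$
The first term is $nh(p)+o(n)$. Concavity of $\Psi$ gives $h(x)\ge4(\log2)x(1-x)$, and the analysis of variance identity gives
$$
\sum_l|C_l|x_l(1-x_l)=n\{p(1-p)(1-\alpha^2)+o(1)\}.\tag{S7}
$$
Since $4p(1-p)\log2-1/\pi>1/3$, part (ii) follows. ∎

## A5 Proofs of Theorem 1, Corollary 1 and Theorem 2(ii)

By Chebyshev's inequality, $(\ell^*-\ell_0)/n$ converges in probability to $\delta$, where $\delta=\lambda^2/2$ under (A) and $\delta=\gamma^2d(p_1\|p)$ under (B). Note that
$$
h(p)\ge h(0.4)>0.673>\tfrac12\sqrt{\pi/2}.
$$
Thus $\delta<h(p)$ in all cases considered here. Choose $\epsilon$ so that $\delta+2h(\epsilon)<h(p)$, and take $\epsilon'$ from Lemma 4.

**Step 1: near-maximizers are close to neighborhoods.** By (4) and (S2), every neighborhood has gain at least $nh(p)-o(n)$. Let $C$ be any partition with gain at least $nh(p)-o(n)$. Let $\Omega$ be optimal for $C$, with posterior $\tau$.

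Lemma 1 with $\theta=0$ shows that $C$ is $\epsilon$-balanced. Lemma 3 then shows that $\bar\tau<\epsilon'$, after interchanging the two components if necessary.

The polytope $\{x\in[0,1]^n:\lfloor n\bar\tau\rfloor\le\sum_ix_i\le\lceil n\bar\tau\rceil\}$ has integral vertices. Hence $\tau=\mathbb E_T\mathbf 1_T$ for a random set $T$ whose size is $\lfloor n\bar\tau\rfloor$ or $\lceil n\bar\tau\rceil$. By (2) and convexity,
$$
G(C)\le\Lambda(\tau,C)\le\mathbb E_T\Lambda(\mathbf 1_T,C).\tag{S8}
$$
Lemma 4 bounds the right side by $nh(p)+o(n)$, which identifies the limit of $\max G/n$.

Lemma 4 also forces $T$, with probability $1-o(1)$, to be a singleton with $\alpha^2=1-o(1)$. Distinct rows of $Y$ are asymptotically orthogonal by (S2), so only one node $i$ can have this property. Moreover, $|T|\le2$ always, since its possible sizes are consecutive. Consequently,
$$
\tau_i=1-o(1),\qquad\sum_{j\ne i}\tau_j=o(1),\qquad\beta=o(1).\tag{S9}
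$$
By (S7), each $x_l$ is within $o(1)$ of 0 or 1. After taking the complement of $C$ if necessary, the symmetric difference $J=C\triangle N(i)$ has size $t=o(n)$.

**Step 2: maximizers equal neighborhoods.** Let $C$ be a maximizer. By the definition of the posterior,
$$
\ell(\Omega,C)=\log\{\pi_1f_1(a_i)\}+\sum_{j\ne i}\log\{\pi_2f_2(a_j)\}-\log\tau_i-\sum_{j\ne i}\log(1-\tau_j).
$$
The last two terms are $o(1)$ by (S9). Therefore
$$
G(C)\le\Lambda(\mathbf 1_{\{i\}},C)-nh(1/n)+o(1),\qquad G(N(i))\ge\Lambda(\mathbf 1_{\{i\}},N(i))-nh(1/n).
$$
Suppose that $t\ge1$. Both column classes have at least $n/3$ nodes. By (S6), replacing $C$ with $N(i)$ increases the contribution of row $i$ by
$$
\sum_l|C_l|h(x_l)\ge t\log\{n/(3t)\}.
$$
Since $\beta=o(1)$, the fitted probabilities for the other rows under $C$ are $p+o(n^{-1/2})$. Keep these probabilities and relabel the columns in $J$. By Taylor expansion and (S2), the contribution of those rows decreases by at most
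$$
o(1)\sum_{j\in J}(1+|Z_j|)=o\big(t\sqrt{\log(3n/t)}\big).
$$
Refitting the probabilities can only increase it. Since $n/t\to\infty$, we obtain $G(N(i))>G(C)$, a contradiction. This proves Theorem 1 and Theorem 2(ii).

Under (A), Hoeffding's inequality gives $\max_i\operatorname{ov}(N(i))=O(\sqrt{\log n/n})$ with high probability. By Step 1, any partition whose gain is at least that of some neighborhood has overlap $o(1)$. Corollary 1 follows. ∎

## A6 Proofs of Theorem 2(i) and Theorem 4

Let $C$ maximize $G-\xi H$, where $\xi=0$ for Theorem 2(i). Take $|C|\le n/2$, and put $t=|C\triangle S|$. Let $\Omega$ be optimal for $C$, with posterior $\tau$. Below, $c_0>0$ is a constant that may change from line to line.

With high probability, all degrees are $np+O(\sqrt{n\log n})$. Also, each node in $S$ has $(p_1+o(1))m$ neighbors in $S$, each other node has $(p+o(1))m$, and $\ell^*-\ell_0=m^2\{d(p_1\|p)+o(1)\}$. Evaluating (1) at $S$ and the true parameters, with $\pi_1=m/n$, gives
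$$
\ell(\Omega,C)-\xi H(C)\ge\ell^*-(1+\xi)H(S)=\ell^*-O(m\log n).\tag{S10}
$$

**Step 1: localization.** For $i\in S$ and any $P$, pair the columns inside and outside $S$ within each column class. This gives
$$
\sum_j(P_{ke_j}-M_{ij})^2\ge\tfrac12(p_1-p)^2\min(t,m).\tag{S11}
$$
We claim that
$$
-\sum_i\log\rho_i(\Omega',C)=O(m\log n).\tag{S12}
$$
For Theorem 4, this follows from (S10) and Lemma 1 with $\theta=\min(1,\xi/2-1)$.

For Theorem 2(i), Lemmas 3 and 4 and (S8) bound the gain of every $\epsilon$-balanced partition by $nh(p)+o(n)$. This is less than $G(S)$, so $|C|<\epsilon n$ for any fixed $\epsilon$. If $t\ge m$, then Lemma 1 with $\theta=1$, (S10) and (S11) give
$$
\tfrac12(p_1-p)^2m^2\le4nh(\epsilon)+o(n),
$$
which fails for small $\epsilon$. Hence $|C|\le2m$ and $H(C)=O(m\log n)$. Another use of Lemma 1 proves (S12).

**Step 2: the parameters.** The terms $-\log\rho_i$ are nonnegative, and are constant on $S$ and on its complement. For $i\in S$, (S12) shows that some component of $\Omega'$, say the first, has squared distance $O(\log n)$ from the mean of row $i$. By (S11), $t=O(\log n)=o(m)$.

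The first component therefore contributes at most $e^{-c_0m}$ to $\rho_i$ for $i\notin S$. For those rows, (S12) gives $-\log\rho_i=O(m\log n/n)$, which must be achieved by the second component. Since $\Omega$ is within $n^{-2}$ of $\Omega'$, we obtain
$$
\begin{gathered}
\pi_2\to1,\qquad P_{11}\to p_1,\\
(P_{12}-p)^2+(P_{21}-p)^2=O\Big(\frac{\log n}n\Big),\qquad(P_{22}-p)^2=O\Big(\frac{m\log n}{n^2}\Big).
\end{gathered}\tag{S13}
$$

**Step 3: the row probabilities.** For every row, the columns outside $C$ contribute $O(\log n)$ to $\log(f_1/f_2)$, by (S13) and the degree bounds.

A row $i\notin S$ has density $p+o(1)$ on $C$. Separate one of its zero entries in $C$, and apply Pinsker's inequality to the rest. This gives
$$
\tau_i\le(1-P_{11})e^{-c_0m},\qquad i\notin S.\tag{S14}
$$
In particular, $\sum_i\tau_i\le m+1$. By (2), (S10) and (S13),
$$
m^2\{d(p_1\|p)-o(1)\}\le\Lambda(\tau,C)=|C|\,d(P_{11}\|p)\sum_i\tau_i+O(m\log n).
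$$
It follows that $\sum_{i\in S}\tau_i=m(1-o(1))$.

**Step 4: the column labels.** Put $y_j=\sum_i\tau_iA_{ij}/\sum_i\tau_i$. Uniformly in $j$, we have $y_j=p_1+o(1)$ for $j\in S$ and $y_j=p+o(1)$ otherwise. By (S13) and the degree bounds,
$$
s_j(1)-s_j(2)=\Big(\sum_i\tau_i\Big)\{d(y_j\|P_{12})-d(y_j\|P_{11})\}+O(\log n).
$$
For $j\notin S$, this is at most $-c_0m$.

For $j\in S$, it is at least $c_0m$, because $d(y_j\|P_{11})=o(1)$. The latter is immediate if $p_1<1$. If $p_1=1$, then (S14) gives $1-y_j\le1-P_{11}$, so $d(y_j\|P_{11})\le\log(1/P_{11})=o(1)$.

Now (3) gives $G(S)-G(C)\ge c_0mt$, whereas $|H(S)-H(C)|\le t\log n$. Since $m/\log n\to\infty$, optimality of $C$ forces $t=0$. ∎

## A7 Proof of Theorem 3 and the Bound for Large $\lambda$

Define $Z$ as in Section A3. Take $C=\{j:Z_j>0\}$, and give both components the probabilities $p\pm\kappa\sqrt{p(1-p)/n}$ on the two column classes. By Taylor expansion, column $j$ contributes
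$$
\kappa|Z_j|-\kappa^2/2+O\{(1+|Z_j|)/\sqrt{np}\}
$$
to $\ell-\ell_0$. For $j\notin S$, the $Z_j$ have unit variance and are asymptotically standard normal and pairwise independent. Hence $\sum_{j\notin S}|Z_j|=\kappa n+o_P(n)$, and
$$
\max_CG(C)\ge n\kappa^2/2-o_P(n)=n/\pi-o_P(n).
$$

Since $p_1=O(p)$, the log likelihood ratio of each entry in $S\times S$ has bounded variance. Thus $\ell^*-\ell_0=m^2d(p_1\|p)+o_P(n)$. By Lemma 1 with $\theta=0$, a partition that is not $\epsilon$-balanced has gain at most
$$
m^2d(p_1\|p)+2nh(\epsilon)+o_P(n).
$$
For small $\epsilon$ this is below the preceding lower bound, which proves Theorem 3.

Finally, assume (A) with $p\in[0.4,0.6]$ and any fixed $\lambda>0$. Let $C$ be a maximizer and $\nu$ its correlation with $c$, taken to be zero if a class is empty. Least squares gives
$$
\sum_j(P_{ke_j}-M_{ij})^2\ge\lambda^2p(1-p)(1-\nu^2)
$$
for every $P$. The true partition attains at least $\ell^*-n\log2$. Lemma 1 with $\theta=1$ therefore yields
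$$
\lambda^2p(1-p)(1-\nu^2)\le6\log2+o(1).
$$
Since $p(1-p)\ge0.24$, we have $\nu^2\ge1-18/\lambda^2$ with high probability, as stated in Section 3. ∎
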